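# Valuated Matroids Can Need Exponentially Many Bits

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear cost on the subsets of an $n$-set can be replaced by an equivalent one with polynomially many bits. We ask whether the same holds for M-convex costs on 0-1 vectors, that is, for valuated matroids. In the worst case $2^{n-\Theta(\log n)}$ bits per value are necessary and sufficient, even if the replacement only has to be an integer-valued valuated matroid with the same effective domain and the same minimizers. The lower bound also holds for approximation with an error below one twelfth of the range of the function. For valuated matroids of rank $r$ representable over a valued field, $\mathrm{O}(rn\log^2 n)$ bits suffice.

## 1 Introduction

Scaling algorithms for discrete convex optimization pay for every bit of the cost function. This paper asks how many of these bits are indispensable.

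Let $V$ be a set of $n$ elements and $\binom Vr$ the family of its $r$-subsets, where $0<r<n$. We write $B+a$ for $B\cup\{a\}$ and $B-a$ for $B\setminus\{a\}$. Consider a function $g:\binom Vr\to\mathbf R\cup\{+\infty\}$ whose effective domain $\mathrm{dom}\,g=\{B\mid g(B)<+\infty\}$ is nonempty. It is a *valuated matroid* of rank $r$ [4] if it has the exchange property:

- $\forall B,B'\in\mathrm{dom}\,g,\ \forall a\in B\setminus B',\ \exists b\in B'\setminus B$:
$$g(B)+g(B')\ge g(B-a+b)+g(B'+a-b).$$

With this sign convention, valuated matroids are the M-convex functions on 0-1 vectors [13]. The *width* of $g$ is the difference between its largest and smallest finite values. We call $g$ *representable* if $g(B)=\mathrm{val}(\det M[B])$ for an $r\times n$ matrix $M$ over a field with a real non-Archimedean valuation $\mathrm{val}$. Here $M[B]$ is the submatrix with column set $B$.

Iwata and Shigeno [10] extended the submodular flow algorithm of Cunningham–Frank [2] to M-convex costs. They observed that $\lceil g/\alpha\rceil$ need not be M-convex, and scaled the conjugate function instead. See Iwata–Moriguchi–Murota [9] for a faster algorithm. The number of conjugate scaling phases depends on the size of a subgradient of $g$, and thus on the function values. For linear costs, Frank and Tardos [5] removed such a dependence by first replacing the cost with an equivalent small one. It is natural to ask whether an M-convex cost has a small replacement too.

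We show that it does not, already for valuated matroids. Let $\beta(n,r)$ be the least integer $b\ge0$ such that every valuated matroid of rank $r$ on $V$ shares its effective domain and its set of minimizers with an integer-valued valuated matroid of width less than $2^b$. We prove
$$\frac{1}{3n^{10}}\binom{n-63}{r-20}-2\ \le\ \beta(n,r)\ =\ \mathrm O\!\left(\binom nr\right), \tag{1.1}$$
where a binomial coefficient outside its usual range is zero. Hence
$$\max_r\beta(n,r)=2^{n-\Theta(\log n)}.$$
For fixed $r>30$, the number of bits is between $\Omega(n^{r-30})$ and $\mathrm O(n^r)$.

The same construction shows that no rounding rule can repair $\lceil g/\alpha\rceil$. It also yields rays of the Dressian with doubly exponential entries, and gross substitutes valuations whose close approximations by gross substitutes valuations all need a doubly exponential common denominator. In contrast, $\mathrm O(rn\log^2n)$ bits suffice for representable valuated matroids.

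The closest earlier work is of two kinds. For linear functions, Håstad [7] showed that a threshold function can require $\Omega(n\log n)$ bits per weight. For valuated matroids, Herrmann–Jensen–Joswig–Sturmfels [8] and Pendavingh [14] studied the dimension of the space they form and the number of its cells. The exponentially many degrees of freedom exhibited in [14] are independent of one another, and the corresponding cells contain 0-1 valued functions. We know of no earlier superpolynomial lower bound on the number of bits.

Our proof encodes $2^n/n^{\mathrm O(1)}$ equations of the form $x+y=z$ in one matroid on $n$ elements. Encoding arithmetic by incidences goes back to von Staudt, and the linear relations that a non-base imposes on valuations are those of the Tutte group of Dress and Wenzel [3]. The classical constructions spend new elements on every operation. Here the same three elements perform all the additions, and subsets of the other elements serve as addresses.

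## 2 Local Exchange

Let $S$ and $Q$ be disjoint subsets of $V$ with $|S|=r-2$ and $Q=\{a,b,c,d\}$. The six sets obtained by adding two elements of $Q$ to $S$ form an *octahedron over $S$*. They split into three *antipodal* pairs, which give the sums
$$g(Sab)+g(Scd),\qquad g(Sac)+g(Sbd),\qquad g(Sad)+g(Sbc).$$
Here $Sab$ stands for $S+a+b$. We say that $g$ is *balanced* on the octahedron if the minimum of these sums is attained at least twice. The following characterization is due to Dress and Wenzel; see [13, Theorem 6.4] or [14, Theorem 1].

**Theorem 2.1** *A function $g$ is a valuated matroid if and only if $\mathrm{dom}\,g$ is the base family of a matroid and $g$ is balanced on every octahedron.*

A family $\mathcal N\subseteq\binom Vr$ is *stable* if $|N\setminus N'|\ge2$ for all distinct $N,N'\in\mathcal N$. The complement of a stable family is the base family of a matroid, called a sparse paving matroid [11].

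Let $\mathcal N$ be stable and $h$ be finite outside $\mathcal N$. In an octahedron containing $N\in\mathcal N$, the two sums that do not involve $N$ involve no member of $\mathcal N$. We say that $h$ *respects* $\mathcal N$ if these two sums are always equal. By Theorem 2.1, every valuated matroid with effective domain $\binom Vr\setminus\mathcal N$ respects $\mathcal N$.

The next lemma is a form of the classical fact that ultrametrics satisfy the four-point condition.

**Lemma 2.2** *Let $\pi:V\to[0,+\infty]$ and $\tau(B)=\min\{\pi(z)\mid z\in B\}$. Fix $S$ with $|S|=r-2$, and call $z\notin S$ high if $\pi(z)\ge\min_{s\in S}\pi(s)$. Then $\tau$ is balanced on every octahedron over $S$. It remains so if $\tau(Sab)$ is increased for some pairwise disjoint pairs $\{a,b\}$ of high elements.*

*Proof.* Write $t(a,b)$ for the resulting value at $Sab$. For any three elements, the minimum of $t$ over their three pairs is attained at least twice. This is clear before the increase. After it, a triple contains at most one increased pair, and its other two pairs have equal values not exceeding that of the increased pair.

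Among four elements $a,b,c,d$, let $t(a,b)$ be the largest value. Then $t(a,c)=t(b,c)$ and $t(a,d)=t(b,d)$, so two of the sums equal $t(a,c)+t(a,d)$. The remaining sum is at least as large, since $t(c,d)\ge\min\{t(a,c),t(a,d)\}$. □

## 3 Upper Bounds

Call $g$ and $h$ *equivalent* if they have the same effective domain and
$$g(B_1)+g(B_2)\ge g(B_3)+g(B_4)\iff h(B_1)+h(B_2)\ge h(B_3)+h(B_4)$$
for all $B_1,\dots,B_4$ in that domain. A function equivalent to a valuated matroid is a valuated matroid with the same minimizers. We begin with a standard polyhedral argument.

**Lemma 3.1** *Suppose that $g(B)=\langle a_B,\theta\rangle$ on $\mathrm{dom}\,g$, where $\theta\in\mathbf R^k$ and $a_B\in\{0,\pm1\}^k$. Let $L\ge1$ bound the Euclidean norms of all the vectors $c=a_{B_1}+a_{B_2}-a_{B_3}-a_{B_4}$. Then some integer-valued $h$ equivalent to $g$ satisfies $|h-g|\le k^2L^k$ on $\mathrm{dom}\,g$.*

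*Proof.* After changing signs of coordinates, we may assume $\theta\ge0$. Consider the cone of all $\eta\ge0$ such that $\langle c,\eta\rangle\ge0$ for each of the above vectors $c$ with $\langle c,\theta\rangle\ge0$. By Cramer's rule and Hadamard's inequality, its extreme rays have integer generators with entries at most $L^k$.

Write $\theta=\sum\lambda_i\eta_i$ with at most $k$ such generators and all $\lambda_i>0$. Put $\theta'=\sum\lceil\lambda_i\rceil\eta_i$. The vectors $c$ come in opposite pairs, so $\langle c,\theta'\rangle$ and $\langle c,\theta\rangle$ always have the same sign. Hence $h(B)=\langle a_B,\theta'\rangle$ is as required. □

For an arbitrary $g$ we may take the $a_B$ to be unit vectors, with $k\le\binom nr$ and $L=3$. A representable $g$ needs far fewer parameters. The following argument combines a maximal dissociated set with a count of polynomials, in the spirit of Siegel's lemma and of Rónyai–Babai–Ganapathy [15].

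**Lemma 3.2** *The finite values of a representable valuated matroid are $\{0,\pm1\}$-combinations of $k=\mathrm O(rn\log n)$ real numbers.*

*Proof.* Let $M$ represent $g$. Choose a maximal family $B_1,\dots,B_k\in\mathrm{dom}\,g$ such that the $2^k$ subset sums of $g(B_1),\dots,g(B_k)$ are distinct. By maximality, every finite value of $g$ is a $\{0,\pm1\}$-combination of these numbers.

Let $X$ be an $r\times n$ matrix of indeterminates, and put $f_I=\prod_{i\in I}\det X[B_i]$ for $I\subseteq\{1,\dots,k\}$. The elements $f_I(M)$ have distinct finite valuations, so no nontrivial $\{0,\pm1\}$-combination of them vanishes. Therefore the $2^{2^k}$ sums of subfamilies of $(f_I)$ are distinct polynomials over $\mathbf Z$.

Each of these sums has degree at most $k$ in each of the $rn$ variables, and coefficients of absolute value at most $(2\,r!)^k$. Thus
$$2^k\le(k+1)^{rn}\log_2\bigl(2(2\,r!)^k+1\bigr),$$
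which gives $k=\mathrm O(rn\log n)$. □

Using $L=4\sqrt k$ in the representable case, where $k=0$ is trivial, we obtain the following theorem.

**Theorem 3.3** *Every valuated matroid $g$ is equivalent to an integer-valued $h$ with $|h-g|\le D$ on $\mathrm{dom}\,g$, where $\log D=\mathrm O\bigl(\binom nr\bigr)$. If $g$ is representable, one can take $\log D=\mathrm O(rn\log^2n)$.*

Positive multiples of representable valuated matroids are representable. In both cases, applying the theorem to $\varepsilon g$ for a small $\varepsilon>0$ gives an equivalent integer-valued function of width at most $2D+1$. This proves the upper bounds announced in Section 1.

## 4 Embedding a Graph

We now assign addresses to the nodes of a graph, so that only nearby nodes receive nearby addresses. Put
$$m=\left\lfloor n^{-10}\binom{n-63}{r-20}\right\rfloor$$
and assume $m\ge1$. Write $V=A\cup J$, where $J=\{1,2,3\}$ and $|A|=n-3$. The *distance* between sets $Z,Z'$ of equal size is $|Z\setminus Z'|$. Distance in a graph $H$ is denoted by $d_H$.

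**Lemma 4.1** *Let $G$ be a simple graph with at most $4m$ nodes, all of degree between one and three. There are a subdivision $H$ of $G$ of girth at least six and sets $Z_v\in\binom Ar$, one for each node of $H$, such that*
$$|Z_u\setminus Z_v|\ge\min\{2d_H(u,v),\,5\}$$
*for all $u,v$, with equality when $u$ and $v$ are adjacent.*

*Proof.* Split $A$ into twenty triples and a set $A_0$ of size $n-63$. An address will consist of a *core* $C\in\binom{A_0}{r-20}$ and one element of each triple. We record the latter as a word of twenty letters from $\{0,1,2\}$. The distance between two addresses is the distance between their cores plus the Hamming distance between their words.

We first choose the cores. Take independently a uniformly random core $C_v$ for each node of $G$, and a uniformly random linear order of $A_0$ for each edge. Orient the edges arbitrarily. For an edge $e=(u,v)$ and $0\le i\le r-20$, obtain $C_e^i$ from $C_u$ by replacing the first $i$ elements of $C_u\setminus C_v$ with the first $i$ elements of $C_v\setminus C_u$, in the order chosen for $e$. If there are fewer than $i$, replace them all. By symmetry, each $C_e^i$ is uniformly distributed.

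Call the nodes and edges of $G$ *items*. There are at most $10m$ of them. For two items with no node in common, consider the bad event that a core of one lies within distance four of a core of the other. The number of cores within distance four of a given core is at most
$$\sum_{i=0}^4\frac{(n^2/4)^i}{(i!)^2}\le\frac{n^8}{1000}.$$
The cores of one of the two items are independent of those of the other, and each item has at most $n$ cores. Hence a bad event has probability at most $1/(1000m)$.

A bad event involves at most four nodes, and each node lies in at most four items. The event is therefore mutually independent of all but at most $160m$ bad events, itself included. Since $160\mathrm e<1000$, the Lovász local lemma [1] provides a choice for which no bad event occurs.

By Vizing's theorem, color the edges of $G$ properly with four colors. Reserve five letters for each color. Give each node $v$ of $G$ the core $C_v$ and the zero word. Replace each edge $e=(u,v)$ by the following route of single exchanges, which uses only the letters of its color.

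1. Change the five letters from 0 to 1, one at a time.
2. If $|C_u\setminus C_v|$ is odd, change the first of these letters from 1 to 2.
3. Move the core from $C_u$ to $C_v$ along the distinct sets $C_e^i$.
4. Reset the five letters to 0, one at a time.

Let $H'$ be the resulting subdivision. We claim that the addresses of any two of its nodes $x,y$ are at distance at least $\min\{d_{H'}(x,y),5\}$. If $x,y$ lie on routes of disjoint edges, their cores are already at distance at least five.

Suppose that they lie on the same route. If the segment between them contains all of step 3, their cores are at distance at least five. If it contains all of step 1 but not all of step 3, their words differ in five letters. Otherwise no letter changes twice in the segment, and the distance equals the length of the segment.

Suppose finally that they lie on routes of distinct edges with a common end. These edges have different colors. So the Hamming distance is $\nu(x)+\nu(y)$, where $\nu$ counts nonzero letters. Assume this is less than five. Then $x$ is $\nu(x)$ steps from a node of $G$ with the same core, and likewise for $y$. If these two nodes of $G$ coincide, then $d_{H'}(x,y)\le\nu(x)+\nu(y)$. If not, their cores are at distance at least five. The claim follows.

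Every route has even length, greater than ten. Keeping every second node of each route gives $H$. □

For an edge $e=uv$ of $H$, put $Y_e=Z_u\cap Z_v$. This set has $r-2$ elements.

**Lemma 4.2** *The following hold.*

(i) *If $v$ is not an end of $e$, then $|Y_e\setminus Z_v|\ge2$.*

(ii) *If $e$ and $f$ have no common end, then $|Y_e\setminus Y_f|\ge3$.*

(iii) *For distinct edges $e,f$ at $v$, the pairs $Z_v\setminus Y_e$ and $Z_v\setminus Y_f$ are disjoint.*

*Proof.* If $u$ is an end of $e$, then $|Y_e\setminus Z_w|\ge|Z_u\setminus Z_w|-2$ for every node $w$. Since the girth is at least six, in (i) some end $u$ of $e$ has $d_H(u,v)\ge2$. For the same reason, in (ii) some ends $u$ of $e$ and $w$ of $f$ have $d_H(u,w)\ge3$. Lemma 4.1 now gives both assertions. For (iii), apply (i) to $e$ and the other end of $f$. This shows $Z_v\setminus Y_f\subseteq Y_e$. □

## 5 Encoding Linear Equations

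An *additive system* is a set $E\subseteq\{0,1,\dots,q\}^3$ that contains $(i,0,i)$ and $(0,i,i)$ for $i=0,\dots,q$. A *solution* is a real vector $(x_0,\dots,x_q)$ with $x_{i_1}+x_{i_2}=x_{i_3}$ for all $(i_1,i_2,i_3)\in E$. In particular, $x_0=0$. Fix a system with $|E|\le m$.

For each $(i_1,i_2,i_3)\in E$, take a node, called an *adder*, and join it to three new nodes of the respective *kinds*
$$(i_1;1,2),\qquad(i_2;2,3),\qquad(i_3;1,3).$$
Join all nodes of the same kind by a path. Each edge receives the kind of its non-adder ends. Apply Lemma 4.1 to this graph, and let the new nodes and edges inherit the kind of the edge they subdivide.

The nodes of $H$ other than adders are called *wire nodes*. No two adders are adjacent. All edges at a wire node have the kind of that node, and the edges of each kind form a connected subgraph.

For an edge $e$ of kind $(i;k,l)$, put $T_e=Y_e+k$ and $N_e=Y_e+k+l$. Let $\mathcal N$ consist of all the sets $Z_v$ and $N_e$. This family is stable, by Lemma 4.1, Lemma 4.2(i), and the fact that $N_e$ has two elements in $J$ while $Z_v$ has none.

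For each $i$, choose a wire node of kind $(i;1,3)$ and an $(r-1)$-subset $X_i$ of its address. For a function $h$ finite outside $\mathcal N$, define
$$\xi_i(h)=h(X_i+1)-h(X_i+3)-h(X_0+1)+h(X_0+3).$$

**Lemma 5.1** *If $h$ respects $\mathcal N$, then $(\xi_0(h),\dots,\xi_q(h))$ is a solution.*

*Proof.* Write $\Delta_{kl}(X)=h(X+k)-h(X+l)$. For distinct $a,b\in Z_v$, the octahedron over $Z_v-a-b$ with $Q=\{a,b,k,l\}$ contains $Z_v$. Hence $\Delta_{kl}(Z_v-a)=\Delta_{kl}(Z_v-b)$. Denote this common value by $\Delta_{kl}(v)$.

Let $e=uv$ have kind $(i;k,l)$, and take $a\in Z_u\setminus Y_e$ and $b\in Z_v\setminus Y_e$. The octahedron over $Y_e$ with $Q=\{a,b,k,l\}$ contains $N_e$, which gives $\Delta_{kl}(u)=\Delta_{kl}(v)$. Thus $\Delta_{kl}$ has a constant value $c_{kl}(i)$ on the subgraph of kind $(i;k,l)$.

At the adder of $(i_1,i_2,i_3)$, the identity $\Delta_{12}+\Delta_{23}=\Delta_{13}$ reads
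$$c_{12}(i_1)+c_{23}(i_2)=c_{13}(i_3).$$
Subtract from each of these equations the one for $(0,0,0)$. The triples $(i,0,i)$ and $(0,i,i)$ then show that $c_{kl}(i)-c_{kl}(0)=\xi_i(h)$ for all three pairs $(k,l)$. Substituting this into the equations proves the lemma. □

Conversely, let $x$ be a nonnegative solution. For each node $v$, define $\pi_v$ to be $+\infty$ on $Z_v$ and $0$ on $A\setminus Z_v$. Its values on $J$ are as follows.

- At the adder of $(i_1,i_2,i_3)$, put $(\pi_v(1),\pi_v(2),\pi_v(3))=(x_{i_3},x_{i_2},0)$.
- At a wire node of kind $(i;k,l)$, put $\pi_v(k)=x_i$ and $\pi_v=0$ on $J-k$.

For an edge $e$ of kind $(i;k,l)$, put $\delta_e=x_i$. Both ends $v$ of $e$ satisfy
$$\pi_v(k)-\pi_v(l)=\delta_e\ge0,\qquad\pi_v(3)=0. \tag{5.1}$$
Now define
$$\tau_v(B)=\min_{z\in B}\pi_v(z),\qquad
\sigma_e(B)=\begin{cases}+\infty&(B=N_e)\\ \delta_e&(T_e\subset B\ne N_e)\\ 0&(T_e\not\subset B).\end{cases}$$
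Let $g$ be the pointwise maximum of all the $\tau_v$ and $\sigma_e$. Its effective domain is $\binom Vr\setminus\mathcal N$.

We verify that $g$ is balanced, first around a single node. Put $W_v=Z_v\cup J$, and let $g_v$ be the maximum of $\tau_v$ and the functions $\sigma_e$ for the edges $e$ at $v$.

**Lemma 5.2** *The function $g_v$ is balanced on every octahedron over a set $S\subseteq W_v$.*

*Proof.* All edges in this proof are edges at $v$. Write $\pi=\pi_v$, $\tau=\tau_v$ and $R_e=Z_v\setminus Y_e$. When an edge $e$ of kind $(i;k,l)$ is under discussion, $j$ denotes the third element of $J$.

For $z\in R_e$ we have $\tau(T_e+z)=\pi(k)\ge\delta_e$. Therefore
$$\sigma_e(B)>\tau(B)\ \Longrightarrow\ T_e\subset B\ \text{ and }\ B\cap R_e=\emptyset. \tag{5.2}$$

*Case 1: $T_e=S+t$ for some edge $e$ and element $t$.* Every other edge $f$ has $R_f\subseteq Y_e$ by Lemma 4.2(iii), so $S$ meets $R_f$. By (5.2), $g_v=\max\{\tau,\sigma_e\}$ on the sets containing $S$. In particular, $g_v=\tau$ on those that avoid $t$. We claim that
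$$g_v(S+t+z)=\tau(S+l+z)+\delta_e\qquad(z\notin N_e). \tag{5.3}$$
For $z\in R_e$, both sides equal $\pi(k)$ by (5.1). For $z\notin W_v$, both equal $\delta_e$. The remaining element is $z=j$. Since $k\ne3$, one of $j,l$ is $3$. Hence $\tau(S+l+j)=0$ and $\tau(T_e+j)=\min\{\pi(k),\pi(j)\}\le\delta_e$, and again both sides equal $\delta_e$.

If $t\notin Q$, Lemma 2.2 applies directly. If $t,l\in Q$, one sum is infinite and the other two are equal by (5.3). If $t\in Q$ and $l\notin Q$, the three sums are those of $\tau$ for $Q-t+l$, each increased by $\delta_e$. So $g_v$ is balanced in all three situations.

*Case 2: $S$ is contained in no $T_e$.* Suppose that $\sigma_e(B)>\tau(B)$ for some $B\supset S$. Then $B=S\cup T_e=T_e+z$ with $z\in S$. Since $S\subseteq W_v$, (5.2) gives $z\in\{l,j\}$.

Both elements of $B\setminus S$ are high in the sense of Lemma 2.2. This is clear for elements of $Y_e$. If $k\in B\setminus S$, we need $\pi(k)\ge\pi(z)$. For $z=l$ this is (5.1). For $z=j$, the opposite inequality would give $\tau(B)=\pi(k)\ge\delta_e=\sigma_e(B)$, a contradiction.

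Thus each edge increases $\tau$ on at most one pair, and that pair consists of high elements. Suppose that two edges $e,f$ both do so. Then $S$ avoids $R_e\cup R_f$ and has at most two elements in $J$. Since $|S|=r-2$, it follows that $S\cap A=Z_v\setminus(R_e\cup R_f)$. The two increased pairs are then $R_f$ and $R_e$, which are disjoint. Lemma 2.2 completes the proof. □

**Lemma 5.3** *The function $g$ is balanced on every octahedron.*

*Proof.* Consider an octahedron given by $S$ and $Q$.

*Case 1: some member is contained in some $W_v$.* Choose $v$ to be an adder if possible. Then $S\subseteq W_v$ and $|Q\setminus W_v|\le2$. We claim that $g(B)=g_v(B)$ for every member $B$ with $|B\setminus W_v|\le1$.

If $v$ is not an end of $e$, then $\sigma_e(B)=0$ by Lemma 4.2(i). Suppose that $\tau_u(B)>0$ for some $u\ne v$. Then $B\subseteq Z_u\cup\{1,2\}$, so
$$|Z_u\setminus Z_v|\le|Z_u\setminus B|+|B\setminus W_v|\le3.$$
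Hence $e=uv$ is an edge, say of kind $(i;k,l)$. By the choice of $v$, and since adders are not adjacent, $u$ is a wire node. Thus $B$ is obtained from $Z_u+k$ by omitting one element. That element lies in $Z_u\setminus Z_v$, because $|B\setminus W_v|\le1$. Therefore $T_e\subset B$ and $\tau_u(B)=\delta_e\le g_v(B)$. This proves the claim.

If $|Q\setminus W_v|\le1$, we are done by Lemma 5.2. Otherwise let $Q=\{a,b,c,d\}$ with $c,d\notin W_v$. The function $g_v$ is invariant under exchanging $c$ and $d$. So its two sums not involving $Scd$ are equal, and by Lemma 5.2 they are minimal. Passing from $g_v$ to $g$ can only increase the value at $Scd$, which preserves balance.

*Case 2: no member is contained in any $W_v$.* Then every $\tau_v$ vanishes on the octahedron, and no $N_e$ belongs to it.

Let $B\supset T_e$ and $B'\supset T_f$ be members with $e\ne f$. We claim that they are antipodal. If not, then $|B\cup B'|\le r+1$, and so $|Y_e\setminus Y_f|\le2$. By Lemma 4.2, the edges have a common end $v$, and $Y_e\cup Y_f=Z_v$. The subset $T_e\cup T_f$ of $W_v$ then has at least $r+1$ elements. It therefore equals $B\cup B'$, contrary to the assumption of this case.

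A given $T_e$ lies in no member, in one member, or in three members, one from each antipodal pair. If some $T_e$ lies in three members, the claim shows that no other $T_f$ lies in any member, and all three sums equal $\delta_e$. Otherwise $g$ vanishes outside one antipodal pair, and two sums are zero. □

By Theorem 2.1, $g$ is a valuated matroid. It remains to evaluate it at $X+j$, where $j\in J$ and $X$ is an $(r-1)$-subset of some $Z_v$. No other address contains $X$, so $\tau_u(X+j)=0$ for $u\ne v$. If $T_e\subset X+j$, then $e$ is an edge at $v$ by Lemma 4.2(i), and $\delta_e\le\pi_v(j)$ by (5.1). Hence $g(X+j)=\pi_v(j)$. We have proved the following theorem.

**Theorem 5.4** *For every additive system $E$ with $|E|\le m$, the stable family $\mathcal N$ and the sets $X_0,\dots,X_q$ constructed above have the following properties.*

(i) *If $h$ respects $\mathcal N$, then $(\xi_0(h),\dots,\xi_q(h))$ is a solution.*

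(ii) *For every nonnegative solution $x$, there is a valuated matroid $g$ with effective domain $\binom Vr\setminus\mathcal N$, whose finite values are among $x_0,\dots,x_q$, such that $g(X_i+1)=x_i$ and $g(X_i+3)=0$ for all $i$.*

## 6 Lower Bounds

We apply Theorem 5.4 to repeated doubling.

**Theorem 6.1** *Let $q$ be a positive integer with $3q\le n^{-10}\binom{n-63}{r-20}$, and put $K=3\cdot2^{q-1}$. There are integer-valued valuated matroids $g$ and $\tilde g$ of rank $r$ on $n$ elements with the following properties.*

(i) *Every integer-valued valuated matroid with the same effective domain and the same minimizers as $g$ has width at least $2^{q-2}$.*

(ii) *The function $\tilde g$ is finite everywhere, with minimum $0$ and maximum $K$. If an integer-valued valuated matroid $h$ and a real $\alpha>0$ satisfy $\|\alpha h-\tilde g\|_\infty<K/12$, then $\alpha<2$ and $h$ has width at least $2^{q-2}$.*

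*Proof.* Let $E$ consist of the $2q+1$ compulsory triples and the triples $(i,i,i+1)$ for $1\le i<q$. Then $|E|=3q\le m$. Let $g$ be given by Theorem 5.4 for the solution $x_0=0$, $x_i=2^{i-1}$ $(i\ge1)$. Every $h$ that respects $\mathcal N$ satisfies
$$\xi_q(h)=2^{q-1}\xi_1(h). \tag{6.1}$$
Moreover, $\xi_q(h)$ is at most twice the width of $h$. So if such an $h$ is integer-valued and $\xi_1(h)>0$, its width is at least $2^{q-2}$.

A valuated matroid $h$ as in (i) respects $\mathcal N$. The sets $X_1+3$, $X_0+1$ and $X_0+3$ minimize $g$, while $X_1+1$ does not. The same holds for $h$, and hence $\xi_1(h)>0$. This proves (i).

For (ii), put $\mu=2^{q-1}$ and $\tilde g=\min\{g,3\mu\}$. In an octahedron containing $N\in\mathcal N$, the sum involving $N$ is at least $3\mu$, while the other two are equal and at most $2\mu$. On all other octahedra $\tilde g=g$. Thus $\tilde g$ is a valuated matroid.

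Suppose that $\|\alpha h-\tilde g\|_\infty<K/12=\mu/4$. Each sum for $\alpha h$ differs from that for $\tilde g$ by less than $\mu/2$. The sum involving $N$ is therefore still strictly the largest, and $h$ respects $\mathcal N$. Also $|\alpha\xi_q(h)-\mu|<\mu$, so (6.1) gives $0<\alpha\xi_1(h)<2$. Since $\xi_1(h)$ is an integer, both assertions follow. □

Taking $q$ as large as possible in (i) gives the lower bound in (1.1).

Large values cannot be hidden from the dual variables either. Let $h$ be as in (i), and let $p$ and $p'$ be any subgradients of $h$ at $X_q+1$ and $X_0+3$, respectively. Then
$$\bigl(p(1)-p(3)\bigr)-\bigl(p'(1)-p'(3)\bigr)\ge\xi_q(h)\ge2^{q-1}.$$

Part (ii) explains why conjugate scaling has to leave the class of integer-valued functions on the lattice. For every $\alpha\ge2$, approximating $\tilde g$ by $\alpha$ times an integer-valued valuated matroid incurs an error of at least $K/12$. The zero function already achieves the error $K$. In comparison, consider the function of a continuous variable used in [10],
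$$\tilde g_\alpha(y)=\sup\{\langle p,y\rangle-\tilde g^\bullet(\alpha p)/\alpha\mid p\in\mathbf Z^V\},$$
where $\tilde g^\bullet$ is the convex conjugate. Rounding a subgradient down to $\alpha\mathbf Z^V$ shows that $0\le\tilde g(B)-\alpha\tilde g_\alpha(\chi_B)\le\alpha r$ at every characteristic vector $\chi_B$.

For the two remaining consequences, take $r=\lfloor n/2\rfloor$ and $q=\Theta(2^n/n^{21/2})$. The *Dressian* [8] is the set of finite-valued valuated matroids of rank $r$ on $V$. It is a polyhedral fan, whose cones are determined by which sums are minimal in each octahedron. Its rays are taken modulo its lineality space, which consists of the linear functions.

**Corollary 6.2** *For large $n$, the Dressian of rank $\lfloor n/2\rfloor$ has a ray on which every nonlinear integer-valued function has width at least $2^{\Omega(2^n/n^{21/2})}$.*

*Proof.* All functions in the smallest closed cone of the fan containing $\tilde g$ respect $\mathcal N$. The form $\xi_1$ vanishes on linear functions, and $\xi_1(\tilde g)=1$. Hence $\xi_1$ is positive on some ray of this cone, and (6.1) applies. □

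A set function has the gross substitutes property if and only if it is M$^\natural$-concave [6]. We use three standard facts from [13, Chapter 6]. The convolution of an M-concave function with a separable concave function is M$^\natural$-concave. So is its restriction to the unit cube. The negative of a finite M$^\natural$-concave set function, restricted to $\binom Vr$, is a valuated matroid.

**Corollary 6.3** *For large $n$, there is a monotone gross substitutes valuation $u:2^V\to[0,1]$ with the following property. If a gross substitutes valuation $w$ satisfies $\|w-u\|_\infty<1/(6n)$ and has rational values with common denominator $D$, then $D\ge2^{\Omega(2^n/n^{21/2})}$.*

*Proof.* Put
$$u(X)=\frac1{Kr}\max_B\{K|X\cap B|-\tilde g(B)\}.$$
Up to a positive factor and an additive constant, this is the convolution of $-\tilde g$ with $y\mapsto K\sum_z\min\{y(z),0\}$. Thus $u$ is a gross substitutes valuation. It is monotone, with values in $[0,1]$.

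Since $0\le\tilde g\le K$, we have $u=1-\tilde g/(Kr)$ on $\binom Vr$. Apply Theorem 6.1(ii) to the restriction of $D(1-w)$ to $\binom Vr$, with $\alpha=Kr/D$. It gives $D>Kr/2$. □

## 7 Conclusion

Valuated matroids on $n$ elements need $2^{n-\Theta(\log n)}$ bits per value in the worst case, whereas polynomially many suffice for representable ones. Hence there is no analogue of the Frank–Tardos reduction that replaces every M-convex cost by a small M-convex cost with the same effective domain and minimizers. This does not exclude strongly polynomial algorithms of other kinds, such as the one for valuated matroid intersection [12].

We have not determined the power of $n$ in (1.1), and our lower bound says nothing for small ranks. Theorem 3.3 asserts existence only. Whether the reduction of a representable valuated matroid can be computed efficiently from its matrix remains open.
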